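\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\G}{\bm{G}}
\newcommand{\s}{\bm{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Sharp Sample Size Floors for Adaptive Sampling Trust-Region Methods under Bounded Solution-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASTRO-DF replicates a simulation until the estimated standard error is small relative to the squared trust-region radius $\Delta_k^2$. Ha and Shashaani state an almost sure $\cO(\epsilon^{-2})$ iteration bound with a minimum sample size $\lambda_k$ that is polylogarithmic in $k$. Later analyses with independent replications raise this floor to order $\lambda_k\Delta_k^{-4}$. We determine which floors $\lambda_k\Delta_k^{-a}$ work when the objective is smooth and bounded below, replications are fresh, the model Hessian is clipped, and the noise is bounded with a law that may depend on the solution. For $a<1$, the iterates can converge to a nonstationary point. For $1\le a<2$, every tolerance is reached, but the worst-case iteration count is exponential in a power of $1/\epsilon$. For $a\ge2$, the canonical rate holds almost surely and in expectation. No other radius update or response to observed variability restores that rate for $a<2$, as long as steps require an estimated reduction of order $\Delta_k^2$. On $\|\x\|^2$ with outputs randomly rounded to integers, the choice $a=0$ can need doubly exponential work, whereas $a=2$ needs $\epsilon^{-2}$ up to iterated logarithms.
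\end{abstract}

\section{Introduction}
Consider the simulation optimization problem
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d} f(\x):=\E[F(\x,\xi)],
\end{equation}
where $f$ is smooth and bounded below and a solver sees only replications of $F$. Write $\bar F(\x,n)$ and $\hat\sigma^2(\x,n)$ for the sample mean and the unbiased sample variance of $n$ replications at $\x$. For incumbents $\{\X_k\}$, the iteration complexity is $T_\epsilon=\inf\{k:\|\nabla f(\X_k)\|\le\epsilon\}$. The work $W_\epsilon$ is the number of replications spent in iterations $k<T_\epsilon$.

The trust-region method ASTRO-DF \citep{SHP18} lets the data choose the sample size. At a point $\x$ visited in iteration $k$, with radius $\Delta_k\le\Delta_{\max}$, it takes
\begin{equation}\label{eq:rule}
N=\min\Big\{n\ge\nu_k:\ \frac{\hat\sigma(\x,n)}{\sqrt n}\le\omega_k\Big\},
\qquad \omega_k:=\frac{\kappa\Delta_k^2}{\sqrt{\lambda_k}}.
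\end{equation}
The \emph{floor} $\nu_k$ is the number of identical outputs after which the solver treats the simulation as noiseless at $\x$. We study the family
\begin{equation}\label{eq:floor}
\nu_k=\big\lceil\lambda_k(\Delta_{\max}/\Delta_k)^a\big\rceil,\qquad
\lambda_k=\big\lceil(\log(k+3))^\alpha\big\rceil,\qquad a\ge0,\quad\alpha>1.
\end{equation}
\citet{HS23} use $a=0$ and state almost sure convergence and $T_\epsilon=\cO(\epsilon^{-2})$. Their rule is very cheap where the observed variance is small. The later rule of \citet{HSP24} for independent replications is, up to a constant factor, $a=4$. It pays the full Monte Carlo price even where the variance vanishes. We ask how small the floor can be.

\paragraph{List of Contributions}
The following statements concern ASTRO-DF with coordinate direct search, fresh replications and a clipped model Hessian (Algorithm~\ref{alg}). The objective has a Lipschitz gradient, and the noise is bounded with a law that may depend on $\x$.
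\begin{enumerate}
\item \emph{The threshold for reaching every tolerance is $a=1$.} For $a<1$, the iterates converge with positive probability to a nonstationary point of a strongly convex function. For $a\ge1$, every $T_\epsilon$ is almost surely finite (Theorems~\ref{thm:fail} and~\ref{thm:upper}).
\item \emph{The threshold for polynomial complexity is $a=2$.} For $a\ge2$, we have $\epsilon^2T_\epsilon\to0$ almost surely and $\E[T_\epsilon]=\cO(\epsilon^{-2})$. For $0<a<2$, one fixed convex problem gives $\log T_\epsilon\ge(2\epsilon)^{-(2-a)/(5\alpha)}$ for all small $\epsilon$, almost surely (Theorems~\ref{thm:upper} and~\ref{thm:wall}).
\item \emph{The exponent $2$ is needed beyond ASTRO-DF.} Suppose a method tries boundedly many points per iteration, requires an estimated reduction of order $\Delta_k^2$, and stops sampling after $\nu_k$ identical outputs, with $1\le a<2$. Then it needs $\epsilon^{-1-2/a+o(1)}$ iterations on a fixed convex problem, whatever its model and radius update (Theorem~\ref{thm:any}).
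\item \emph{The differences appear on a quadratic.} Take $\|\x\|^2$ with outputs randomly rounded to integers. With $a=0$ and an initial gradient norm of $4\epsilon$, we have $W_\epsilon\ge\exp\exp(c\epsilon^{-2/\alpha})$ with probability tending to one. With $a=4$ and a generic start, $W_\epsilon$ almost surely exceeds $\epsilon^{-4}$ along a sequence of tolerances. With $a=2$, it is almost surely $\epsilon^{-2}$ or less, up to iterated logarithms (Theorem~\ref{thm:round} and Corollary~\ref{cor:round}).
\end{enumerate}
Section~\ref{sec:prelim} reviews earlier work, and Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:analysis} proves the thresholds; Remark~\ref{rem:source} there relates our examples to the hypotheses of \citet{HS23}. Section~\ref{sec:example} treats the quadratic, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Literature Review}
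We group earlier work by how it guards against an underestimated variance.

\paragraph{floors that ignore the radius:}
\citet{SHP18} use a floor that grows polynomially in $k$. \citet{HS23} lower it to a polylogarithm, and add diagonal Hessian models and coordinate direct search.

\paragraph{a lower bound on the estimated variance:}
\citet{HSP24} replace $\hat\sigma$ by $\max\{\sigma_0,\hat\sigma\}$. Without common random numbers, this gives a floor of order $\lambda_k\Delta_k^{-4}$ and work $\epsilon^{-6}$ up to logarithms. \citet{FSR26} use a similar safeguard under constraints. With common random numbers and Lipschitz-type sample paths, the tolerance itself can be relaxed to order $\Delta_k$, and the corresponding floor is $\lambda_k\Delta_k^{-2}$ \citep{HSP24,DSC26,SCD26}. The last paper notes that its accuracy analysis uses no property of the rule except the floor. Our sufficiency result for $a=2$ assumes no sample-path regularity and relies on the variance test.

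\paragraph{estimating a single mean:}
That rare outcomes can hide a change of mean goes back to \citet{BS56}. \citet{CR65} add $1/n$ to the sample variance in their stopping rule. For bounded observations, estimation to accuracy $t$ carries a cost of order $1/t$ in addition to the variance term \citep{DKLR00,MSA08,MP09}. With $t=\Delta_k^2$ this suggests $a=2$, and our Lemma~\ref{lem:acc} is an inequality of this empirical Bernstein type. These results do not show that an optimizer needs such accuracy. Indeed, $a=1$ suffices to reach every tolerance. Our main contribution is the set of lower bounds on the trajectory.

\paragraph{limits of tests on the current sample:}
\citet{J26} proves that a terminating test cannot ensure a relative variance bound for gradient estimates when the noise laws are mutually absolutely continuous. That result concerns a single estimate and gives no iteration lower bound.

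\subsection{Notation}
Vectors are bold, $\bm e^i$ is the $i$th coordinate vector, and $t_+=\max\{t,0\}$. We put $\ell_k=\log(k+3)$, so that $1<\ell_k\le\lambda_k$. The $\sigma$-algebra $\cF_k$ records everything observed before iteration $k$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the starting point and the algorithm's parameters, but not on $k$, $j$ or $\epsilon$. In all examples, $\xi$ is uniform on $[0,1)$.

\subsection{Definitions}
\begin{definition}[rare-event oracle]\label{def:rare}
Given $f:\R\to\R$ and $p:\R\to[0,1/2]$, put $g=f+p$ and
\[F(x,\xi)=g(x)-\one\{\xi<p(x)\}.\]
A replication \emph{fires} if its indicator equals one. An estimate in iteration $k$ is \emph{blind} if none of the first $\nu_k$ replications in its stream fires, and \emph{alerted} otherwise.
\end{definition}
This oracle has mean $f$ and noise bounded by one. Under \eqref{eq:rule}, a blind estimate equals $g(x)$.

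\begin{definition}[sufficient reduction method]\label{def:class}
Fix $\theta'>0$, $\Delta_{\max}>0$ and an integer $m_0$. In iteration $k$, such a method picks any $\cF_k$-measurable $\Delta_k\in(0,\Delta_{\max}]$. It then picks, one after another, at most $m_0$ trial points within distance $\Delta_k$ of $\X_k$. At each it draws fresh replications by any stopping rule that stops no later than $\nu_k$ if all outputs agree. It either stays at $\X_k$, or moves to a trial point whose sample mean is at least $\theta'\Delta_k^2$ below some average of old or new replications at $\X_k$.
\end{definition}

\section{ASTRO-DF with a Radius-Dependent Floor}\label{sec:alg}
Algorithm~\ref{alg} is the method of \citet{HS23} with the floor \eqref{eq:floor}.

\begin{algorithm}[htp]
\caption{ASTRO-DF with coordinate direct search and floor exponent $a$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\X_0=\x_0$; $0<\Delta_0\le\Delta_{\max}$; $\eta\in(0,1)$; $\mu,\theta,\kappa,\kappa_{\mathsf H}>0$; $\gamma_1>1>\gamma_2>0$.
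\FOR{$k=0,1,2,\dots$}
\STATE Use \eqref{eq:rule} to get estimates $\bar F^0$ at $\X_k$ and $\bar F^{\pm i}$ at $\X_k\pm\Delta_k\bm e^i$, for $i=1,\dots,d$.
\STATE Let $\G_k$ have entries $(\bar F^{+i}-\bar F^{-i})/(2\Delta_k)$. Let $\mathsf H_k$ be diagonal, with entries $(\bar F^{+i}+\bar F^{-i}-2\bar F^0)/\Delta_k^2$ clipped to $[-\kappa_{\mathsf H},\kappa_{\mathsf H}]$.
\STATE Let $\bm S_k$ minimize $\G_k^\top\s+\frac12\s^\top\mathsf H_k\s$ over $\|\s\|\le\Delta_k$, with minimum value $-R_k$.
\STATE Use \eqref{eq:rule} to get an estimate $\tilde F$ at $\X_k+\bm S_k$. Put $\tilde R_k=\bar F^0-\tilde F$ and $\hat R_k=\bar F^0-\min_{\pm,i}\bar F^{\pm i}$.
\STATE If $\hat R_k>\max\{\tilde R_k,\theta\Delta_k^2\}$, move to the best design point. Otherwise, if $\tilde R_k\ge\eta R_k$ and $\mu\|\G_k\|\ge\Delta_k$, move to $\X_k+\bm S_k$. Otherwise stay.
\STATE After a move (a \emph{success}), set $\Delta_{k+1}=\min\{\gamma_1\Delta_k,\Delta_{\max}\}$. After a \emph{failure}, set $\Delta_{k+1}=\gamma_2\Delta_k$.
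\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Model construction}
\citet{HS23} assume $\|\mathsf H_k\|\le\kappa_{\mathsf H}$ for all $k$ with probability one. Raw second differences violate this even under Gaussian noise, so we enforce it by clipping, as \citet{SCD26} do. Ties are broken by a fixed rule that depends only on the radius and the estimates.

\paragraph{Simulation budget}
Each of the $2d+2$ estimates uses its own fresh iid replications.

\section{Consistency and Complexity Analysis}\label{sec:analysis}
\begin{assumption}[function]\label{as:f}
The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}[stochastic noise]\label{as:noise}
For some $b>0$, the error $E(\x,\xi)=F(\x,\xi)-f(\x)$ satisfies $\E[e^{|E(\x,\xi)|/b}]\le2$ for all $\x$. The noise is \emph{bounded} if, in addition, $|E|\le b$.
\end{assumption}

\begin{remark}\label{rem:source}
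All our examples also have Lipschitz Hessians. Their errors are bounded and, given the point, iid, so they meet the moment conditions in Assumption~2 of \citet{HS23}. That assumption also calls the errors independent of the past. If this means that fresh random numbers are drawn, then Theorems~\ref{thm:fail} and~\ref{thm:round} are counterexamples to Theorems~4.6 and~4.9 of that paper, with its Hessian bound enforced by clipping. If it forbids the error law to depend on the point, then it excludes our examples, and also that paper's test problem with multiplicative noise. Under that reading, our results show that its guarantees do not extend to solution-dependent noise.
\end{remark}

\subsection{Useful Existing Results}
We use four standard facts; see \citet{D19} for the first three and \citet{CSV09} for the last.
\begin{itemize}
\item Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.
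\item The maximal inequality for sample means: if $F\ge0$, then $\Pb\{\sup_n\bar F(\x,n)\ge t\}\le f(\x)/t$.
\item The conditional Borel--Cantelli lemma: adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have an infinite sum.
\item The Cauchy reduction: $R_k\ge\frac12\|\G_k\|\min\{\|\G_k\|/\kappa_{\mathsf H},\Delta_k\}$.
\end{itemize}

\subsection{Model and Estimate Quality}
The first two lemmas are routine trust-region arguments. We state them for a general function $h$, because the estimates will sometimes track a function other than $f$. For Algorithm~\ref{alg}, put
\[\theta'=\min\Big\{\theta,\ \frac{\eta}{2\mu},\ \frac{\eta}{2\mu^2\kappa_{\mathsf H}}\Big\}.\]

\begin{lemma}\label{lem:step}
(i) In a success, the estimate at $\X_{k+1}$ is at least $\theta'\Delta_k^2$ below $\bar F^0$.

(ii) There is $c_1>0$, depending only on $d$, $L$ and the parameters, with the following property. Suppose that $\nabla h$ is $L$-Lipschitz on the trust region, all estimates of iteration $k$ are within $e$ of $h$, and $\Delta_k+e/\Delta_k\le c_1\|\nabla h(\X_k)\|$. Then the iteration succeeds, and $h(\X_{k+1})\le h(\X_k)-\frac12\|\nabla h(\X_k)\|\Delta_k$.
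\end{lemma}
\begin{proof}
Part (i) follows from the acceptance tests and the Cauchy reduction. For (ii), put $r=\Delta_k+e/\Delta_k$ and $\chi=\|\nabla h(\X_k)\|$. Taylor's theorem gives $\|\G_k-\nabla h(\X_k)\|\le\sqrt d\,(L\Delta_k/2+e/\Delta_k)\le Cr$. For $\|\s\|\le\Delta_k$, both the model increment and $h(\X_k+\s)-h(\X_k)$ are therefore within $Cr\Delta_k$ of $\nabla h(\X_k)^\top\s$. Hence
\[|R_k-\chi\Delta_k|+|\tilde R_k-R_k|\le Cr\Delta_k.\]
If $r\le c_1\chi$ with $c_1$ small, then $\tilde R_k\ge\eta R_k$, $\mu\|\G_k\|\ge\Delta_k$ and $\tilde R_k-2e\ge\chi\Delta_k/2$. So the algorithm moves, and either kind of move lowers the estimate by at least $\tilde R_k$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $h\ge0$ have an $L$-Lipschitz gradient. Fix a sample path on which all estimates in iterations $k\ge m$ are within $\min\{1,\theta'/4\}\Delta_k^2$ of $h$. Suppose that $h\le A\|\nabla h\|^2$ on $\{h\le h(\X_m)\}$. Then, for some $C'<\infty$ and $\varrho<1$,
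\[h(\X_k)\le C'\Delta_k^2\quad\text{and}\quad\Delta_l\le C'\varrho^{\,l-k}\Delta_k\qquad(l\ge k\ge m).\]
\end{lemma}
\begin{proof}
A success lowers $h$ by at least $\theta'\Delta_k^2/2$, so it does not increase $h(\X_k)/\Delta_k^2$. At a failure, Lemma~\ref{lem:step}(ii) gives $2\Delta_k>c_1\|\nabla h(\X_k)\|$, so $h(\X_{k+1})\le4A(c_1\gamma_2)^{-2}\Delta_{k+1}^2$. This proves the first bound.

It follows that $\Phi_k=h(\X_k)+\theta'\Delta_k^2/(2\gamma_1^2)$ lies between two positive multiples of $\Delta_k^2$. Every iteration lowers $\Phi_k$ by at least $(1-\gamma_2^2)\theta'\Delta_k^2/(2\gamma_1^2)$, hence by a fixed fraction. This gives the second bound.
\end{proof}

The next lemma controls the error at the stopping time. It uses an exponential supermartingale of the kind developed by \citet{FGL15} and \citet{HRMS21}. Put $\psi(B)=\sup_{\x}\E[(|E(\x,\xi)|-B)_+]$. Assumption~\ref{as:noise} gives $\psi(B)\le2be^{-B/b}$.

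\begin{lemma}\label{lem:acc}
Let Assumption~\ref{as:noise} hold, and let $B_k\ge6b$ be $\cF_k$-measurable. Let $\cA_k$ be the event that every estimate of iteration $k$, with its own sample size $N$, has error
\[|\bar E_N|\le2\psi(B_k)+14\,\omega_k\sqrt{\ell_k}+20B_k\ell_k/N.\]
Then $\Pb\{\cA_k^c\mid\cF_k\}\le C(k+3)^{-4}$.
\end{lemma}
\begin{proof}
Consider one estimate, and condition on everything before its first replication. Let $E_1,E_2,\dots$ be the errors, with running means $\bar E_n$ and sample variances $\hat\sigma_n^2$. Write $B=B_k$ and $u=5\ell_k$.

For all real $y$, we have $e^{y-y^2}\le1+y+(|y|-\frac12)_+$. For $y\ge-\frac12$ this follows from $y-y^2\le\log(1+y)$, and otherwise from $e^{-3/4}<\frac12$. So, for $0<t\le1/(2B)$, both processes
\[\exp\Big(\pm t\sum_{i\le n}E_i-t^2\sum_{i\le n}E_i^2-nt\psi(B)\Big)\]
are supermartingales. Outside an event of probability $2e^{-u}$,
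\begin{equation}\label{eq:ville}
|\bar E_n|\le\psi(B)+t(\hat\sigma_n^2+\bar E_n^2)+u/(nt)\qquad\text{for all }n\ge2.
\end{equation}
Next apply Ville's inequality to $2^{-n}\exp(\sum_{i\le n}|E_i|/b)$. Outside probability $e^{-u}$, it gives $|\bar E_N|\le b(\log2+u/N)\le B$, and so $t\bar E_N^2\le|\bar E_N|/2$. Since $\hat\sigma_N^2\le N\omega_k^2$, inequality \eqref{eq:ville} yields
\begin{equation}\label{eq:t}
|\bar E_N|\le2\psi(B)+2tN\omega_k^2+2u/(Nt).
\end{equation}

The variance is at most $2b^2$. Markov's inequality for $\hat\sigma^2_{n_*}$ therefore gives $N\le n_*:=\max\{\nu_k,\lceil2b^2e^u/\omega_k^2\rceil\}$ outside probability $e^{-u}$. Because $\Delta_k\ge\gamma_2^k\Delta_0$, the first $C(k+1)$ numbers $2^{-j}/(2B)$, $j\ge0$, include one below $\sqrt u/(n_*\omega_k)$. Take a union bound over these numbers, and let $t$ be the largest of them that is at most $t_*=\sqrt u/(N\omega_k)$. Either $t=1/(2B)$ or $t>t_*/2$. In both cases the right side of \eqref{eq:t} is at most $2\psi(B)+6\omega_k\sqrt u+4Bu/N$. The total exceptional probability over the $2d+2$ estimates is at most $C(k+1)e^{-u}$.
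\end{proof}

Let $K$ be the first index from which all $\cA_k$ hold. Then $\Pb\{K>k\}\le C(k+1)^{-3}$, so $\E[K^2]<\infty$. For bounded noise we always take $B_k=6b$. Then $\psi(B_k)=0$, and on $\cA_k$,
\begin{equation}\label{eq:err}
|\bar E_N|\le C\big(\omega_k\sqrt{\ell_k}+\ell_k/N\big)\le C\big(\ell_k^{(1-\alpha)/2}\Delta_k^2+\ell_k^{1-\alpha}\Delta_k^a\big).
\end{equation}

\subsection{Convergence}
When $a<1$, the radius can shrink so fast that a rare event is never observed.

\begin{theorem}\label{thm:fail}
Let $0\le a<1$ and $v\in(0,1/2]$. Take $d=1$ and
\[F(x,\xi)=x^2+\operatorname{sgn}(\sin x)\,\one\{\xi<v|\sin x|\},\]
so that $f(x)=x^2+v\sin x$ is strongly convex. For every $x_0$ there is $C$, independent of $v$, such that with probability at least $e^{-Cv}$, Algorithm~\ref{alg} has $X_k\to0$ and $f'(X_k)\to v$. For all but countably many $v$, the same event has $T_\epsilon=\infty$ for all small $\epsilon$.
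\end{theorem}
\begin{proof}
Consider the deterministic run on the noiseless function $h(x)=x^2$, with iterates $x_k$. It does not depend on $v$, and it uses $\nu_k$ replications per estimate. By Lemma~\ref{lem:linear}, its radii decay geometrically and each point $y$ evaluated in iteration $k$ has $|y|\le C\Delta_k$.

The noisy run coincides with this one if none of the corresponding indicators equals one. Since $1-p\ge e^{-2p}$ for $p\le1/2$, this event has probability at least
\[\exp\Big(-Cv\sum_k\nu_k\Delta_k\Big)\ge\exp\Big(-Cv\sum_k\lambda_k\Delta_k^{1-a}\Big)\ge e^{-Cv}.\]
On it, $X_k=x_k\to0$. Each equation $2x_k+v\cos x_k=0$ has at most one solution $v$, and for all other $v$ we have $\inf_k|f'(x_k)|>0$.
\end{proof}

\begin{remark}
The proof uses only $\lambda_k=e^{o(k)}$. A polynomially growing $\lambda_k$ would therefore not prevent the failure.
\end{remark}

We now turn to $a\ge1$. The passage from $\cO(\epsilon^{-2})$ to $o(\epsilon^{-2})$ below follows an observation of \citet{GST24}.

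\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold.

(i) Suppose that $a>2$, or that $a=2$ and the noise is bounded. Then, almost surely, $\|\nabla f(\X_k)\|\to0$ as $k\to\infty$ and $\epsilon^2T_\epsilon\to0$ as $\epsilon\to0$. Moreover, $\E[T_\epsilon]=\cO(\epsilon^{-2})$.

(ii) If $a\ge1$ and the noise is bounded, then almost surely $T_\epsilon\le\exp(C\epsilon^{-1/(\alpha-1)})$ for all small $\epsilon$.
\end{theorem}
\begin{proof}
Put $c_2=c_1/4$. Choose $0<\delta\le\min\{1,c_1/2\}$ with $\delta(1+1/c_2)\le\theta'/4$, and let $\epsilon\le\min\{1,\Delta_0/c_2\}$. Suppose that
\begin{equation}\label{eq:good}
\text{all errors in iterations $k\ge m$ are at most }\delta\Delta_k(\Delta_k+\epsilon).
\end{equation}
Consider $k\ge m$ with $\|\nabla f(\X_k)\|>\epsilon$. If $\Delta_k\le c_2\epsilon$, Lemma~\ref{lem:step}(ii) gives a success that lowers $f$ by at least $\epsilon\Delta_k/2$. If $\Delta_k>c_2\epsilon$, the errors are at most $\theta'\Delta_k^2/4$, so any success lowers $f$ by at least $\theta'\Delta_k^2/2$. In both cases a success lowers $f$ by at least $c\epsilon\Delta_k$.

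Let $T$ be the first $k\ge m$ with $\|\nabla f(\X_k)\|\le\epsilon$. Since $\Delta_m\ge\gamma_2^mc_2\epsilon$, the radius is at least $\gamma_2c_2\epsilon$ from iteration $C(m+1)$ until $T$. That stretch contains at most $CD_m\epsilon^{-2}$ successes, where $D_m=f(\X_m)-\inf_{k\ge m}f(\X_k)$. If an initial part of it has $S$ successes and $U$ failures, then $\Delta_{\max}\gamma_1^S\gamma_2^U\ge\gamma_2c_2\epsilon$. Therefore
\begin{equation}\label{eq:count}
T_\epsilon\le T\le C\big(m+\log(2/\epsilon)+D_m\epsilon^{-2}\big).
\end{equation}
Also $D_m\le C(1+m)^2$, because $\|\X_m-\x_0\|\le m\Delta_{\max}$.

(i) On $\cA_k$ the errors are at most $e_k\Delta_k^2$ for a deterministic sequence $e_k\to0$. For bounded noise this is \eqref{eq:err}. For unbounded noise and $a>2$, it follows from Lemma~\ref{lem:acc} with $B_k=6b+b\log(\ell_k\Delta_{\max}^2/\Delta_k^2)$. Choose $k_0$ with $e_k\le\delta$ for $k\ge k_0$. Then \eqref{eq:good} holds for every $\epsilon$ and every $m\ge\max\{K,k_0\}$.

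Taking the smallest such $m$ in \eqref{eq:count} and using $\E[K^2]<\infty$ gives the bound in expectation. From that index on, $f(\X_k)$ is nonincreasing, so $D_m\to0$. As $\limsup_{\epsilon\to0}\epsilon^2T_\epsilon\le CD_m$ for all large $m$, the limit is zero.

The bound on $T$ also gives $\liminf_k\|\nabla f(\X_k)\|=0$. The steps taken from points with gradient norm above $\epsilon$ have finite total length, because each eventually lowers $f$ by $c\epsilon$ times its length. A passage of the gradient norm from above $2\epsilon$ to at most $\epsilon$ uses such steps of total length at least $\epsilon/L$. There are thus finitely many passages, and $\|\nabla f(\X_k)\|\to0$.

(ii) By \eqref{eq:err} and $\Delta_k^a\le C\Delta_k$, condition \eqref{eq:good} holds for $m=\max\{K,\lceil\exp(C\epsilon^{-1/(\alpha-1)})\rceil\}$ with $C$ large. Apply \eqref{eq:count}.
\end{proof}

\subsection{Complexity}
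Both lower bounds in this subsection use the same objective $f_\circ:\R\to\R$. Put $\epsilon_j=2^{-j}$. Place closed intervals $I_1,I_2,\dots$ from left to right, separated by unit gaps, with $|I_j|=1/(j^2\epsilon_j)$. Let $f_\circ'=-\epsilon_j$ on $I_j$ and $f_\circ'=-\epsilon_1$ to the left of $I_1$. Across the gaps, interpolate $f_\circ'$ by a fixed smooth increasing profile that is flat at its ends.

Then $f_\circ$ is convex and has bounded derivatives of every order. It is bounded below because $\sum_j\epsilon_j(|I_j|+1)<\infty$. If $\epsilon<\epsilon_j$, every $\epsilon$-stationary point lies to the right of $I_j$.

\begin{theorem}\label{thm:any}
For each $\theta'>0$ there is a rare-event oracle with mean $f_\circ$ for which the following holds. If $1\le a<2$ and $r<1+2/a$, then every method in Definition~\ref{def:class} with this $\theta'$, from every starting point, has $\epsilon^rT_\epsilon\to\infty$ almost surely. For $0\le a<1$, the same holds for every $r<3$.
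\end{theorem}
\begin{proof}
The class of methods grows with $a$, so we may assume $a\ge1$. For each large $j$, divide $I_j$ into half-open cells of length $w=20\epsilon_j/\theta'$, the last possibly shorter. On a cell with left endpoint $z$, put $p(x)=\epsilon_j(x-z)$. Put $p=0$ elsewhere. Then $g=f_\circ+p$ is constant on each cell, and $p\le\epsilon_jw$ on $I_j$.

Consider a step within $I_j$ to a trial point whose estimate is blind. Every average of replications at $X_k$ is at most $g(X_k)$, so
\[\theta'\Delta_k^2\le g(X_k)-g(X_{k+1})\le\epsilon_j(\Delta_k+w).\]
If $\Delta_k>w/4$, this gives $\Delta_k\le5\epsilon_j/\theta'=w/4$, a contradiction. So the step has length at most $w/4$ and joins two different cells. It therefore misses the open middle half of every full cell.

To cross $I_j$, the method must cover those middle halves that lie farther than $\Delta_{\max}$ from the ends of $I_j$. Their total length is at least $|I_j|/3$ for large $j$. They can be covered only by steps to points of $I_j$ with alerted estimates. Given $\cF_k$, the expected length that iteration $k$ contributes through such a step is at most
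\[\Delta_k\min\{1,m_0\nu_k\epsilon_jw\}\le\Delta_k\big(C\lambda_k\epsilon_j^2\Delta_k^{-a}\big)^{1/a}=\big(C\lambda_k\epsilon_j^2\big)^{1/a}.\]
Here we used $\min\{1,t\}\le t^{1/a}$. The bound does not depend on the chosen radius.

Fix $r'$ with $\max\{r,0\}<r'<1+2/a$. By Markov's inequality, the probability of crossing $I_j$ in the first $\epsilon_j^{-r'}$ iterations is at most $Cj^{2+\alpha}\epsilon_j^{1+2/a-r'}$. This is summable in $j$. So, almost surely, $T_\epsilon\ge\epsilon_j^{-r'}\ge(2\epsilon)^{-r'}$ whenever $j$ is large and $\epsilon_{j+1}\le\epsilon<\epsilon_j$.
\end{proof}

Algorithm~\ref{alg} does much worse than this bound, because it expands the radius after a success. In the next construction, small radii reveal the true slope and produce successes. The radius then grows, the floor falls, and the rare event is no longer seen. Blind estimates show the opposite slope and carry the iterate back.

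\begin{theorem}\label{thm:wall}
Let $0<a<2$ and $\beta=(2-a)/5$. There is a rare-event oracle with mean $f_\circ$ and Lipschitz $p$ such that Algorithm~\ref{alg}, from every starting point, almost surely has
\[T_\epsilon\ge\exp\big((2\epsilon)^{-\beta/\alpha}\big)\qquad\text{for all sufficiently small }\epsilon.\]
\end{theorem}
\begin{proof}
For large $j$, let $y$ denote position relative to the midpoint of $I_j$, and let $Y_k$ be the position of $X_k$. Put
\[w=\epsilon_j^{1-2\beta},\qquad p=2\epsilon_j\,(2w-|y-w|)_+\ \text{ on }I_j,\qquad\bar k=\exp\big(\epsilon_j^{-\beta/\alpha}\big),\]
and put $p=0$ outside these intervals. Then $p\le4\epsilon_jw$ on $I_j$. For $y\in[0,w]$ we have $p\ge2\epsilon_jw$, $f_\circ'=-\epsilon_j$ and $g'=+\epsilon_j$. For $k\le\bar k$ we have $\ell_k\le\lambda_k\le2\epsilon_j^{-\beta}$. Steps have length at most $\Delta_{\max}$, so every iteration whose trust region meets $I_j$ has a large index when $j$ is large.

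\medskip\noindent\emph{Step 1: alerted estimates are accurate, and accepted steps are short.}
Suppose that $\cA_k$ holds and the trust region lies in $I_j$. For an alerted estimate, let $\hat p\ge1/N$ be the fraction of replications that fire. Its error is $p-\hat p$, so \eqref{eq:err} gives $\hat p\le1/2$. The stopping rule then gives $\hat p/2\le\hat\sigma_N^2\le N\omega_k^2$. Hence $1/N\le\sqrt2\,\omega_k$, and by \eqref{eq:err},
\begin{equation}\label{eq:alert}
\text{an alerted estimate has error at most }C\ell_k\Delta_k^2.
\end{equation}
Moreover, either $\hat p\le\omega_k\sqrt{\ell_k}$, or $\ell_k/N\le2\ell_k\omega_k^2/\hat p\le2\omega_k\sqrt{\ell_k}$. In both cases, using \eqref{eq:err} in the second, $|p-\hat p|\le p+C\omega_k\sqrt{\ell_k}$. A blind estimate has error $p$. So all errors are at most $4\epsilon_jw+\theta'\Delta_k^2/4$.

By Lemma~\ref{lem:step}(i), a success requires $\theta'\Delta_k^2/2\le\epsilon_j\Delta_k+8\epsilon_jw$. Thus, for a constant $C_0$,
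\begin{equation}\label{eq:jump}
\text{a success has }\gamma_1\Delta_k\le J:=C_0\,\epsilon_j^{1-\beta}.
\end{equation}
Note that $\epsilon_j=o(J)$ and $w/J=\epsilon_j^{-\beta}/C_0$.

\medskip\noindent\emph{Step 2: the iterate is carried back with probability bounded below.}
Fix an index $m$. Call $k\ge m$ \emph{live} if $k\le\bar k$, all of $Y_m,\dots,Y_k$ exceed $J$, and $\cA_m,\dots,\cA_{k-1}$ hold. This event belongs to $\cF_k$. We claim that there is $q>0$, independent of $j$ and $m$, such that on $\{J<Y_m\le w-2J,\ \Delta_m\le J\}$,
\begin{equation}\label{eq:claim}
\Pb\{\text{some live $k$ has }Y_k>Y_m+J\mid\cF_m\}\le1-q.
\end{equation}

Put $u_k=\nu_k\epsilon_jw$. Call iteration $k$ \emph{regular} if $u_k\ge1$ and its four estimates are alerted, or if $u_k<1$ and they are blind. When the trust region lies in $[0,w]$, the conditional probability of being regular is at least
\[\pi_k=\begin{cases}(1-e^{-2u_k})^4,&u_k\ge1,\\ e^{-32u_k},&u_k<1.\end{cases}\]
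In both cases $-\log\pi_k\le C\min\{u_k,1/u_k\}$.

Consider a regular iteration $k\le\bar k$ on $\cA_k$, with trust region in $[0,w]$. If $u_k\ge1$, then
\[\Delta_k\le C(\lambda_k\epsilon_jw)^{1/a}\le C\epsilon_j^{(2-3\beta)/a}=C\epsilon_j^{1+2\beta/a}.\]
Since $a<2$, this gives $\ell_k\Delta_k=o(\epsilon_j)$. By \eqref{eq:alert} and Lemma~\ref{lem:step}(ii) with $h=f_\circ$, the iteration succeeds. If $u_k<1$ and $\Delta_k\le c_1\epsilon_j$, it succeeds by the same lemma with $h=g$ and $e=0$.

A stretch of live regular iterations starting at $m$ therefore has two phases, either of which may be empty.
\begin{itemize}
\item In the first, the radius is multiplied by $\gamma_1$ until it exceeds $c_1\epsilon_j$. The distance travelled is at most $C\epsilon_j\le J$. Since $\lambda_k\to\infty$ and $\lambda_{k+1}/\lambda_k\to1$, we have $u_{k+1}\le\gamma_1^{-a/2}u_k$. Hence $\sum\min\{u_k,1/u_k\}\le C$ over this phase.
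\item In the second, the radius stays in $[\gamma_2c_1\epsilon_j,J]$, so $u_k\le C\epsilon_j^{2-a-3\beta}=C\epsilon_j^{2\beta}<1$. Each success lowers $g$ by at least $\theta'\Delta_k^2$, and so moves left by at least $c\epsilon_j$. There are at most $Cw/\epsilon_j=C\epsilon_j^{-2\beta}$ successes. The bounds on the radius then allow at most $C\epsilon_j^{-2\beta}$ failures. Hence $\sum u_k\le C$ over this phase.
\end{itemize}
By induction along the stretch, $J<Y_k\le Y_m+J$ and $\Delta_k\le J$ at every live index. So the trust regions do lie in $[0,w]$, and $\sum-\log\pi_k\le C_*$ for a constant $C_*$.

The running product of $\one\{k\text{ regular}\}/\pi_k$ over live $k$ is therefore a submartingale that starts at $1$ and is bounded by $e^{C_*}$. Its final value is positive with probability at least $q=e^{-C_*}$. On that event all live iterations are regular, which proves \eqref{eq:claim}.

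\medskip\noindent\emph{Step 3: crossing is exponentially unlikely.}
Suppose that $J<Y_m\le2J$ and $\Delta_m\le J$. Let $\tau_i$ be the first live index with $Y_k>(3i+1)J$, and put $n=\lfloor(w/J-1)/3\rfloor$. For $i<n$, on $\{\tau_i<\infty\}$, bound \eqref{eq:jump} gives $Y_{\tau_i}\le(3i+2)J\le w-2J$ and $\Delta_{\tau_i}\le J$. Applying \eqref{eq:claim} at $\tau_0,\dots,\tau_{n-1}$ gives $\Pb\{\tau_n<\infty\mid\cF_m\}\le(1-q)^n$.

The probability that this happens for some $m\le\bar k$ is at most $(\bar k+1)\exp(-c\epsilon_j^{-\beta})$. This is summable in $j$ because $\alpha>1$. So, almost surely, for all large $j$ it happens for no $m$, and $\cA_k$ holds in every iteration whose trust region meets $I_j$.

For such $j$, suppose the first $k$ with $Y_k>w$ satisfies $k\le\bar k$. Let $m\le k$ be the last index with $Y_{m-1}\le J$. By \eqref{eq:jump}, $J<Y_m\le2J$ and $\Delta_m\le J$. The index $k$ is live, so $\tau_n<\infty$, a contradiction. Thus $T_\epsilon>\bar k\ge\exp((2\epsilon)^{-\beta/\alpha})$ for $\epsilon_{j+1}\le\epsilon<\epsilon_j$.
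\end{proof}

The benefit of the smallest safe floor appears when the outputs are nonnegative and their mean can be driven to zero, as for a failure probability.

\begin{theorem}\label{thm:work}
Let $a=2$, and let Assumptions~\ref{as:f} and~\ref{as:noise} hold with bounded noise and $F\ge0$. Suppose that for each $\bm y$ there is $A$ with $f\le A\|\nabla f\|^2$ on $\{f\le f(\bm y)\}$. Then, almost surely and with path-dependent constants,
\[T_\epsilon=\cO(\log(1/\epsilon)),\qquad W_\epsilon=\cO\big(\epsilon^{-2}(\log\log(1/\epsilon))^\alpha\big).\]
\end{theorem}
\begin{proof}
In this proof, constants may depend on the path. By \eqref{eq:err}, Lemma~\ref{lem:linear} applies with $h=f$ from some index $m$. The earlier iterations cost a finite amount. Since $\|\nabla f\|^2\le2Lf$, the lemma gives $\Delta_k\ge c\epsilon$ for $m\le k<T_\epsilon$. Its geometric decay then gives $T_\epsilon=\cO(\log(1/\epsilon))$ and $\sum_{k<T_\epsilon}\Delta_k^{-2}=\cO(\epsilon^{-2})$.

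At every point evaluated in iteration $k\ge m$, we have $f\le2f(\X_k)+L\Delta_k^2\le C\Delta_k^2$. So the replications lie in $[0,C]$, and the final estimate is at most $C\Delta_k^2$. If $N>\nu_k$, the test \eqref{eq:rule} failed at $N-1$, whence
\[(N-1)\omega_k^2<\hat\sigma^2(\x,N-1)\le C\bar F(\x,N-1)\le2C\bar F(\x,N).\]
In all cases, then, $N\le C\lambda_k\Delta_k^{-2}$. Summing over $k<T_\epsilon$ finishes the proof.
\end{proof}

\section{A Randomly Rounded Quadratic}\label{sec:example}
The oracles above were designed to mislead the algorithm. We now compare the floors on a plain one. In any dimension, let
\begin{equation}\label{eq:round}
F(\x,\xi)=\big\lfloor\|\x\|^2+\xi\big\rfloor,\qquad f(\x)=\|\x\|^2.
\end{equation}
The noise is bounded by one. In the unit ball, the output is a Bernoulli variable with mean $\|\x\|^2$.

\begin{theorem}\label{thm:round}
Apply Algorithm~\ref{alg} with $a=0$ to \eqref{eq:round}. There is $c>0$, depending only on the algorithm's parameters, such that the following hold.

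(i) If $\|\x_0\|=2\epsilon$, then with probability tending to one as $\epsilon\to0$,
\[T_\epsilon\ge\exp(c\epsilon^{-2/\alpha})\quad\text{and}\quad W_\epsilon\ge\exp\exp(c\epsilon^{-2/\alpha}).\]

(ii) For every fixed $\x_0$ outside a countable set, $\limsup_{\epsilon\to0}\epsilon^{2/\alpha}\log T_\epsilon\ge c$ almost surely.
\end{theorem}
\begin{proof}
All estimates are nonnegative, so a success requires $\bar F^0\ge\theta'\Delta_k^2$. In particular, one of the first $\lambda_k$ outputs at $\X_k$ must be nonzero. A union bound and the maximal inequality give
\begin{equation}\label{eq:succ}
\Pb\{\text{success}\mid\cF_k\}\le\min\big\{\lambda_kf(\X_k),\ f(\X_k)/(\theta'\Delta_k^2)\big\}.
\end{equation}
Choose $\pi\in(0,1)$ with $\bar\gamma:=\gamma_2+\pi\gamma_1<1$. Put $c_0=\pi/12$, and fix $\zeta>0$.

Condition on $\cF_m$, and suppose that $r=\|\X_m\|>0$ is small and $\lambda_mr^2\le c_0$. Let
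\[\bar k=\bar k(r)=\big\lfloor\exp\big((2c_0/r^2)^{1/\alpha}\big)\big\rfloor.\]
For small $r$, we have $c_0\le\lambda_kr^2\le3c_0$ whenever $\bar k/2\le k\le\bar k$.

\medskip\noindent\emph{The radius collapses.}
Let $m'\ge m$ be the least index with $\gamma_2^{m'-m}\Delta_m\le\zeta r$. Then $m'-m=\cO(\log(1/r))$ and $m\le\exp((c_0/r^2)^{1/\alpha})$, so $m'\le\bar k/4$ for small $r$. By \eqref{eq:succ}, iterations $m,\dots,m'-1$ all fail with probability at least
\[q(\zeta)=\prod_{i\ge0}\big(1-\min\{\pi,\ \gamma_2^{2i}/(\theta'\zeta^2)\}\big)>0.\]
If $m=0$, this probability is also at least $1-m'\lambda_{m'}r^2=1-o(1)$.

\medskip\noindent\emph{The iterate then stays close.}
Condition on these failures. Let $\tau$ be the first $k\ge m'$ with $\|\X_k-\X_m\|>r/2$. For $m'\le k\le\bar k$ with $k<\tau$, the success probability is at most $9\lambda_kr^2/4\le\pi$. Hence
\begin{equation}\label{eq:decay}
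\E[\Delta_k\one\{k<\tau\}]\le\bar\gamma^{\,k-m'}\zeta r\qquad(m'\le k\le\bar k).
\end{equation}
Summing and using Markov's inequality gives $\Pb\{\tau\le\bar k\}\le2\zeta/(1-\bar\gamma)$. On $\{\tau>\bar k\}$, we have $\|\nabla f(\X_k)\|\ge r$ for all $m\le k\le\bar k$.

\medskip\noindent\emph{Proof of (i).}
Take $m=0$ and $r=2\epsilon$. On $\{\tau>\bar k\}$ we have $T_\epsilon>\bar k$. By \eqref{eq:decay}, outside a further event of probability $o(1)$, we also have $\Delta_k\le\bar\gamma^{\bar k/8}$ for all $k\in[\bar k/2,\bar k]$.

In each such iteration before $\tau$, $\lambda_kf(\X_k)\in[c_0/4,\pi]$. So, with conditional probability bounded below, the first $\lambda_k$ outputs at $\X_k$ contain both a $0$ and a $1$. Outside probability $o(1)$, this happens at least once. For that estimate $\hat\sigma_N^2\ge1/N$, and the stopping rule forces
\[N\ge1/\omega_k\ge\kappa^{-1}\bar\gamma^{-\bar k/4}.\]
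Both bounds thus hold with probability at least $1-2\zeta/(1-\bar\gamma)-o(1)$, with $c$ independent of $\zeta$. Let $\epsilon\to0$ and then $\zeta\to0$.

\medskip\noindent\emph{Proof of (ii).}
The displacement $\X_k-\x_0$ is a function of finitely many integer outputs. It therefore lies in a countable set that does not depend on $\x_0$. So, for $\x_0$ outside a countable set, no iterate equals $\bm0$, and $T_\epsilon\to\infty$ as $\epsilon\to0$.

Call $m$ an \emph{early record} if $\|\X_m\|<\|\X_k\|$ for all $k<m$ and $\lambda_m\|\X_m\|^2\le c_0$. Take $\zeta=(1-\bar\gamma)/4$. At an early record with $m$ large, $r=\|\X_m\|$ is small, and $T_{r/2}>\bar k(r)$ has conditional probability at least $q(\zeta)/2$. This event is decided by time $\bar k(r)$. Apply the conditional Borel--Cantelli lemma along early records, each taken after the horizon $\bar k$ of the previous one. This proves (ii) on the event that there are infinitely many early records.

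If there are finitely many, then $\min_{l\le k}\|\X_l\|^2>c_0/\lambda_k$ for all large $k$. So, for small $\epsilon$, either $T_\epsilon=\infty$ or $\lambda_{T_\epsilon}>4c_0\epsilon^{-2}$. This again gives (ii).
\end{proof}

\begin{corollary}\label{cor:round}
On \eqref{eq:round}, the choice $a=2$ gives $W_\epsilon=\cO(\epsilon^{-2}(\log\log(1/\epsilon))^\alpha)$ almost surely, from every start. If $a>2$, then $\limsup_{\epsilon\to0}\epsilon^aW_\epsilon=\infty$ almost surely, from every start outside a countable set.
\end{corollary}
\begin{proof}
The first claim is a case of Theorem~\ref{thm:work}. For the second, no iterate is $\bm0$, as above. By Theorem~\ref{thm:upper} and its proof, $\|\X_k\|$ eventually decreases to zero, so there are infinitely many successes. At each sufficiently late one, $\theta'\Delta_k^2/2\le\|\X_k\|^2$ and $\|\X_k\|=\min_{l\le k}\|\X_l\|$. With $\epsilon=\|\X_k\|$ we get $T_\epsilon>k$, and so $W_\epsilon\ge\nu_k\ge c\lambda_k\epsilon^{-a}$.
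\end{proof}

\begin{remark}
The exponent $2$ is the local statistical limit, by Le Cam's two-point argument. Move the minimizer to $\pm\epsilon\bm e^1$; the two sets of $\epsilon$-stationary points are then disjoint. Consider a query with $\|\x\|\le1/2$, at distances $r_\pm$ from the two minimizers. Its two output laws have Hellinger affinity $\cos(\arcsin r_+-\arcsin r_-)\ge1-C\epsilon^2$. After $n$ adaptive queries, the affinity is at least $(1-C\epsilon^2)^n$. A method confined to this ball therefore needs a budget of order $\epsilon^{-2}$ to return an $\epsilon$-stationary point with probability $2/3$ in both cases.
\end{remark}

\section{Conclusion and Future Work}\label{sec:end}
Under bounded solution-dependent noise, the floors $\lambda_k\Delta_k^{-a}$ put Algorithm~\ref{alg} in three regimes. It can fail for $a<1$, it reaches every tolerance but has no polynomial bound for $1\le a<2$, and it has the canonical rate for $a\ge2$. The logarithmic floor of \citet{HS23} is therefore too small in this setting, while the floor of order $\Delta_k^{-4}$ can be lowered to order $\Delta_k^{-2}$.

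Several questions remain. For $1\le a<2$, the powers of $1/\epsilon$ in our upper and lower bounds on $\log T_\epsilon$ do not match, and the objective $f_\circ$ does not attain its infimum. The doubly exponential work bound is proved only for starts near the minimizer. For unbounded subexponential noise, we prove sufficiency for every $a>2$ but not for $a=2$. Finally, Theorem~\ref{thm:any} allows the incumbent's replications to be reused, whereas Theorems~\ref{thm:wall} and~\ref{thm:round} assume fresh ones. Rules that raise the floor in response to variability seen at other points fall outside Definition~\ref{def:class} and may be cheaper.

\end{document}
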